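# Currying and Type Erasure for Termination and Derivational Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modelling a program by an applicative term rewrite system forgets its types and arities, and so admits start terms that the program does not have. We study what these terms cost in finite systems. For simply typed systems that are non-duplicating and left head variable free, we prove that termination on well-typed terms implies termination on all terms. Polynomial derivational complexity on well-typed terms then yields a doubly exponential bound on all terms, and an orthogonal system attains it. For first-order systems, currying is known to preserve termination. We show that it does not preserve polynomial derivational complexity: a non-duplicating system of four rules with a quadratic bound becomes exponential, and a system of linear complexity becomes superpolynomial. We prove upper bounds for the curried version of every terminating system. For systems of polynomial complexity they are $2^{O(n)}$ in the non-duplicating case and $2^{O(n^2)}$ in general. Finally, currying preserves and reflects bounds $O(n^k)$ with $k\ge1$ for left-linear systems, for right-linear systems, and, under innermost rewriting, for all systems.

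## 1 Introduction

Applicative term rewrite systems make functional programs accessible to first-order methods. Zankl, Hirokawa and Middeldorp [13] showed that the uncurrying transformation for such systems preserves and reflects polynomial derivational complexity. Their result compares two untyped systems. It leaves open how the applicative system compares with the program it models. In the applicative system any term can be applied to any other, and both termination and derivational complexity quantify over all the resulting terms.

The question arises already for first-order programs. Kennaway, Klop, Sleep and de Vries [10] proved that currying preserves termination. This justifies transformation $\mathcal A$ of [5], which undoes currying without adding auxiliary rules. It is remarked in [13] that $\mathcal A$ preserves derivational complexity. Proofs of upper bounds need the converse, and we show that the converse is false.

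For higher-order programs even termination can be lost when types are erased. We prove that, for left head variable free systems, this requires a duplicating rule. Hence for the non-duplicating ones, an infinite sequence found by an untyped tool proves that the typed program is non-terminating, and typed termination methods are sound for the untyped system.

Table 1 lists our bounds for full rewriting. The original system is assumed to be finite and to have complexity $O(n^k)$, with $k\ge1$, on its own (first-order or well-typed) terms.

| Original system | Complexity on all applicative terms | Proved in |
|---|---|---|
| first-order, left-linear or right-linear | $O(n^k)$ | Corollary 19 |
| first-order, non-collapsing | $O(n^{k+1})$ | Lemma 14 |
| first-order, non-duplicating | $2^{O(n)}$, attained | Theorem 16, Example 11 |
| first-order | $2^{O(n^2)}$ | Theorem 16 |
| simply typed, non-duplicating, left head variable free | $2^{2^{O(n)}}$, attained | Theorem 8, Example 10 |

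*Table 1: The cost of forgetting arities and types.*

Section 2 introduces notation. Type erasure is the subject of Section 3. Section 4 treats currying, first for full and then for innermost rewriting. Related work and open questions follow in Section 5.

## 2 Preliminaries

### 2.1 Term Rewriting

Our terminology follows [4]. All signatures and term rewrite systems (TRSs) are finite. The size $|t|$ of a term counts its function symbols and variables. A rule $\ell\to r$ is *collapsing* if $r$ is a variable, and *duplicating* if some variable has more occurrences in $r$ than in $\ell$. A TRS is collapsing or duplicating if one of its rules is. A step is *innermost*, written $\xrightarrow{\mathsf i}$, if all proper subterms of its redex are normal forms.

A transformation *preserves* a property if the property passes from its input to its output. It *reflects* the property if the converse holds.

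### 2.2 Derivational Complexity

We write $\mathrm{dh}(t)$ for the length of a longest rewrite sequence from $t$, in the TRS given by the context. The *derivational complexity* [8] of a terminating TRS $\mathcal R$ is $\mathrm{dc}_{\mathcal R}(n)=\max\{\mathrm{dh}(t)\mid |t|\le n\}$, where $\max\varnothing=0$. Counting only innermost sequences gives $\mathrm{idc}_{\mathcal R}(n)$.

For $g\colon\mathbb N\to\mathbb N$ let
$$\widehat g(n)=\max\{g(n_1)+\dots+g(n_p)\mid n_1,\dots,n_p\ge1,\ n_1+\dots+n_p\le n\}.$$
This function is monotone and satisfies $\widehat g(m)+\widehat g(n)\le\widehat g(m+n)$. If $g(n)\in O(n^k)$ with $k\ge1$ then $\widehat g(n)\in O(n^k)$.

### 2.3 Currying

*Applicative terms* are built from variables and constants with a binary symbol $\circ$, which associates to the left and is often omitted. In $t\circ s$ the term $t$ is in *function position* and $s$ is in *argument position*. Every applicative term consists of a *head*, which is a variable or a constant, applied to a list of *arguments*. An *ATRS* is a TRS on applicative terms. It is *left head variable free* if no left-hand side has a variable in function position.

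Let $\mathcal R$ be a TRS over a signature $\mathcal F$, and let $\kappa$ be one plus the largest arity in $\mathcal F$. *Currying* is defined by $x^c=x$ and $f(t_1,\dots,t_m)^c=f\,t_1^c\cdots t_m^c$. The ATRS $\mathcal R^c$ has the rules $\ell^c\to r^c$ for $\ell\to r\in\mathcal R$.

As in [7], a term $f\,t_1\cdots t_i$ is *full* if $i$ equals the arity of $f$, and *partial* if $i$ is smaller. We call every term that is not full an *alien*. All redexes of $\mathcal R^c$ are full. Every applicative term can be written as $u^c\theta$, where $u$ is a linear $\mathcal F$-term and $\theta$ maps variables to aliens.

**Theorem 1** ([10]). *If $\mathcal R$ is terminating then $\mathcal R^c$ is terminating.* ∎

**Lemma 2.** *Let $\theta$ map the variables of an $\mathcal F$-term $u$ injectively to aliens in normal form. The innermost $\mathcal R^c$-steps from $u^c\theta$ are exactly the steps $u^c\theta\to v^c\theta$ with $u\xrightarrow{\mathsf i}_{\mathcal R}v$.*

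*Proof.* Outside the normal forms $x\theta$, the full subterms of $u^c\theta$ are the terms $w^c\theta$ with $w$ a non-variable subterm of $u$. Since aliens are not full and $\theta$ is injective, $w\mapsto w^c\theta$ is injective, and $\ell^c$ matches $w^c\theta$ if and only if $\ell$ matches $w$. So redexes, their nesting and their contracta correspond. ∎

Since $|u^c|\le2|u|$, we have
$$\mathrm{dc}_{\mathcal R}(n)\le\mathrm{dc}_{\mathcal R^c}(2n)\qquad\text{and}\qquad\mathrm{idc}_{\mathcal R}(n)\le\mathrm{idc}_{\mathcal R^c}(2n)\tag{1}$$
whenever the right-hand sides are defined. The second inequality uses Lemma 2 with the identity substitution.

## 3 Type Erasure

*Types* are built from sorts with $\to$. We assign one type to every constant. A term is *typable* if it becomes well-typed under some assignment of types to its variables.

An ATRS $\mathcal R$ is *simply typed* if the variables $x$ of each rule have types $\alpha_x$ under which both sides are well-typed and of the same type. If $\mathcal R$ is also left head variable free, then matching a left-hand side against a well-typed term automatically respects types. So on well-typed terms, typed and untyped rewriting coincide. If all typable terms terminate, we put
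$$\mathrm{tdc}_{\mathcal R}(n)=\max\{\mathrm{dh}(t)\mid t\text{ is typable and }|t|\le n\}.$$

We first show the two ways in which erasing types destroys termination.

**Example 3.** The duplicating rule $\mathsf w\,f\,x\to f\,x\,x$, with $\mathsf w:(o\to o\to o)\to o\to o$, terminates on well-typed terms because it is simulated by the simply typed $\lambda$-calculus. The term $\mathsf w\,\mathsf w\,\mathsf w$ rewrites to itself.

Next consider $\mathsf g\,(f\,x)\to\mathsf g\,(\mathsf c\,\mathsf a)$ with $\mathsf g,f:o\to o$, $x:o$, $\mathsf c:o'\to o$ and $\mathsf a:o'$. This rule is non-duplicating but not left head variable free. Each type-respecting step lowers the number of applications with an argument of type $o$. Without types, $\mathsf g\,(\mathsf c\,\mathsf a)$ rewrites to itself.

***In the rest of this section $\mathcal R$ is a simply typed, non-duplicating and left head variable free ATRS.***

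We measure how far a term is from being well-typed. Add an element $\bot$ to the types. Let $|\alpha|$ count the sorts and arrows in $\alpha$, with $|\bot|=0$. Put $\mathrm{dom}(\alpha\to\beta)=\alpha$ and $\mathrm{cod}(\alpha\to\beta)=\beta$, and let both functions return $\bot$ on sorts and on $\bot$. Define $d(\alpha,\alpha)=0$, and $d(\alpha,\beta)=|\alpha|+|\beta|$ if $\alpha\ne\beta$.

The *apparent type* $\mathrm{ty}(t)$ is the declared type if $t$ is a constant, and $\bot$ if $t$ is a variable. The *weight* $W(t)$ is $0$ in both cases. Furthermore,
$$\mathrm{ty}(t\circ s)=\mathrm{cod}(\mathrm{ty}(t)),\qquad W(t\circ s)=W(t)+W(s)+d(\mathrm{dom}(\mathrm{ty}(t)),\mathrm{ty}(s)).$$
The weight of $t$ in a place where $\gamma$ is expected is $W(t,\gamma)=W(t)+d(\mathrm{ty}(t),\gamma)$.

**Lemma 4.** *Let $\alpha$ and $\gamma$ be types or $\bot$.*

1. *$W(t,\gamma)\le W(t,\alpha)+d(\alpha,\gamma)$. The inequality is strict if $\alpha\notin\{\bot,\mathrm{ty}(t),\gamma\}$.*
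2. *$W(t\circ s,\mathrm{cod}\,\alpha)\le W(t,\alpha)+W(s,\mathrm{dom}\,\alpha)$. Equality holds if and only if $\mathrm{ty}(t)=\alpha$.*

*Proof.* Let $\beta=\mathrm{ty}(t)$. If $\alpha\in\{\beta,\gamma\}$ then $d(\beta,\alpha)+d(\alpha,\gamma)=d(\beta,\gamma)$. Otherwise this sum is $|\beta|+|\gamma|+2|\alpha|\ge d(\beta,\gamma)+2|\alpha|$. This proves the first claim, and also the triangle inequality for $d$.

If $\beta=\alpha$, the second claim holds with equality by definition. If $\beta\neq\alpha$, the triangle inequality gives
$$W(t\circ s,\mathrm{cod}\,\alpha)\le W(t)+W(s,\mathrm{dom}\,\alpha)+d(\mathrm{dom}\,\alpha,\mathrm{dom}\,\beta)+d(\mathrm{cod}\,\alpha,\mathrm{cod}\,\beta).$$
We have $|\mathrm{dom}\,\delta|+|\mathrm{cod}\,\delta|=|\delta|-1$ for all $\delta\ne\bot$, and at most one of $\alpha,\beta$ is $\bot$. So the last two summands add up to less than $|\alpha|+|\beta|=d(\alpha,\beta)$. ∎

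Let $u$ be a well-typed term and $\sigma$ an arbitrary substitution. We say that $\sigma$ *fits* $u$ if $\mathrm{ty}(x\sigma)=\alpha_x$ for every variable $x$ that occurs in function position in $u$. Let $S_\sigma(u)$ be the sum of $W(x\sigma,\alpha_x)$ over all occurrences of variables $x$ in $u$.

**Lemma 5.** *Let $u$ have type $\rho$. If $\sigma$ fits $u$ then $W(u\sigma,\rho)=S_\sigma(u)$, and $\mathrm{ty}(v\sigma)$ is the type of $v$ for every non-variable subterm $v$ of $u$. Otherwise $W(u\sigma,\rho)<S_\sigma(u)$.*

*Proof.* We use induction on $u$. Variables and constants are immediate. Let $u=u_1\circ u_2$, where $u_1$ has type $\alpha$. Lemma 4(2) and the induction hypothesis yield
$$W(u\sigma,\rho)\le W(u_1\sigma,\alpha)+W(u_2\sigma,\mathrm{dom}\,\alpha)\le S_\sigma(u_1)+S_\sigma(u_2).$$
If $\sigma$ fits $u$ then $\mathrm{ty}(u_1\sigma)=\alpha$, whether or not $u_1$ is a variable. Hence both inequalities are equalities and $\mathrm{ty}(u\sigma)=\rho$.

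Suppose $\sigma$ does not fit $u$. If $u_1$ is a variable with $\mathrm{ty}(u_1\sigma)\ne\alpha$, the first inequality is strict. Otherwise $\sigma$ fails to fit $u_1$ or $u_2$, and the second is strict. ∎

Consider the two edges of the syntax tree that leave a node $t\circ s$. The *function edge*, to $t$, is *sound* if $\mathrm{ty}(t)$ is an arrow type. The *argument edge*, to $s$, is *sound* if in addition $\mathrm{ty}(s)=\mathrm{dom}(\mathrm{ty}(t))$.

A step $C[\ell\sigma]\to C[r\sigma]$ with a rule of type $\rho$ is *quiet* if

- $\sigma$ fits $r$, and
- $\mathrm{ty}(r\sigma)=\rho$ or the redex is at the lower end of a sound argument edge.

The next lemma bounds the number of steps that are not quiet.

**Lemma 6.** *If $t\to t'$ then $W(t,\bot)\ge W(t',\bot)$. The inequality is strict if the step is not quiet.*

*Proof.* Write $u\succeq u'$ if $W(u,\gamma)\ge W(u',\gamma)$ for all $\gamma$, and $u\succ u'$ if all these inequalities are strict. With $\delta=\mathrm{dom}(\mathrm{ty}(s))$ we have
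$$W(s\circ u,\gamma)-W(s\circ u',\gamma)=W(u,\delta)-W(u',\delta).\tag{2}$$
With $\alpha=\mathrm{ty}(u)$, Lemma 4 gives
$$W(u'\circ s,\gamma)\le W(u',\alpha)+W(s,\mathrm{dom}\,\alpha)+d(\mathrm{cod}\,\alpha,\gamma).\tag{3}$$
This inequality is strict if $\mathrm{ty}(u')\ne\alpha$, and it is an equality for $u'=u$. By (2) and (3), both $\succeq$ and $\succ$ are closed under contexts.

Let the step contract $\ell\sigma$ to $r\sigma$ by a rule of type $\rho$. Every substitution fits $\ell$, so $\mathrm{ty}(\ell\sigma)=\rho$. Since the rule is non-duplicating, Lemmata 4 and 5 yield
$$W(r\sigma,\gamma)\le W(r\sigma,\rho)+d(\rho,\gamma)\le S_\sigma(r)+d(\rho,\gamma)\le S_\sigma(\ell)+d(\rho,\gamma)=W(\ell\sigma,\gamma).$$
Thus $\ell\sigma\succeq r\sigma$, which proves the first claim. If $\sigma$ does not fit $r$, the second inequality is strict and so $t\succ t'$.

It remains to consider $\mathrm{ty}(r\sigma)\ne\rho$. Then the first inequality is strict for all $\gamma\ne\rho$. If the step is not quiet, there are three cases.

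- The redex is $t$ itself. Take $\gamma=\bot$.
- The redex is at the end of an unsound argument edge. Then $\delta\neq\rho$ in (2), and hence $t\succ t'$.
- The redex is in function position. Then (3) is strict, and hence $t\succ t'$. ∎

Quiet steps are simulated by typed rewriting. Delete all unsound edges from $t$. This isolates the nodes of apparent type $\bot$, which we discard. In the remaining components, fill every missing argument of expected type $\alpha$ with a fixed variable $z_\alpha$ of that type. The resulting terms are the *layers* of $t$. They are well-typed, each retained node having its apparent type, and their sizes add up to at most $2|t|$.

**Lemma 7.** *If $t\to t'$ is quiet, then the multiset of layers of $t'$ arises from that of $t$ by one rewrite step in one layer, and the deletion of zero or more other layers.*

*Proof.* Let $t=C[\ell\sigma]$ and $t'=C[r\sigma]$, with a rule of type $\rho$. For a variable $x$ of $\ell$, let $x\tau$ be the layer at the root of $x\sigma$ if $\mathrm{ty}(x\sigma)=\alpha_x$, and $z_{\alpha_x}$ otherwise. Let $M_x$ be the multiset of the layers of $x\sigma$ that are not used in $x\tau$.

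The substitution $\sigma$ fits $\ell$ and $r$. By Lemma 5, all edges between non-variable positions of $\ell$ are sound in $\ell\sigma$. An edge leading to an occurrence of $x$ is sound exactly if $\mathrm{ty}(x\sigma)=\alpha_x$. The same holds for $r$. So the layer containing the redex has the form $C'[\ell\tau]$, and each occurrence of $x$ in $\ell$ contributes the further layers $M_x$. Note that repeated variables receive the same instance.

If $\mathrm{ty}(r\sigma)=\rho$, the step changes neither apparent types nor soundness of edges in $C$. The layer therefore becomes $C'[r\tau]$.

Otherwise $r$ is a variable $x$ with $x\tau=z_\rho$, and the redex is at the end of a sound argument edge. This edge becomes unsound. Nothing else in $C$ changes, because apparent types do not depend on arguments. Again the layer becomes $C'[r\tau]$.

In both cases each occurrence of $x$ in $r$ contributes $M_x$. The claim follows since the rule is non-duplicating. ∎

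Combining Lemmata 6 and 7 gives type introduction for applicative systems.

**Theorem 8.** *Let $\mathcal R$ be a simply typed, non-duplicating and left head variable free ATRS. If all typable terms are terminating then $\mathcal R$ is terminating. Moreover, there is then a constant $c$ such that*
$$\mathrm{dc}_{\mathcal R}(n)\le G^{cn}(n),\qquad\text{where }G(m)=m+c\cdot\bigl(\widehat{\mathrm{tdc}}_{\mathcal R}(2m)+1\bigr)$$
*and $G^{cn}$ is the $cn$-fold iterate of $G$. In particular, $\mathrm{dc}_{\mathcal R}(n)$ is at most $2^{O(n)}$ if $\mathrm{tdc}_{\mathcal R}$ is linearly bounded, and at most $2^{2^{O(n)}}$ if it is polynomially bounded.*

*Proof.* Let $|t|\le n$. Apparent types other than $\bot$ are subexpressions of declared types. So we can choose $c$, depending only on the typed ATRS, such that $W(t,\bot)<cn$ and $|r|\le c$ for every rule $\ell\to r$.

By Lemma 6, a rewrite sequence from $t$ splits into at most $cn$ blocks, each consisting of quiet steps followed by at most one other step. By Lemma 7, a quiet step lowers the sum of the derivation heights of the layers. Hence a block that starts from a term of size at most $m$ has at most $\widehat{\mathrm{tdc}}_{\mathcal R}(2m)+1\le G(m)-m$ steps.

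A non-duplicating step increases the size by at most $c$, so the block ends in a term of size at most $G(m)$. Summing over the blocks gives the bound. The special cases follow by iterating a linear function or a polynomial $cn$ times. ∎

**Corollary 9.** *Let $\mathcal R_1$ and $\mathcal R_2$ be simply typed, non-duplicating and left head variable free ATRSs without common constants. If both are terminating then so is $\mathcal R_1\cup\mathcal R_2$.*

*Proof.* Rename the sorts of the two systems apart. The head constants at the two ends of a sound edge have types with a common sort. So each layer contains constants of only one system, and is therefore terminating. By Lemmata 6 and 7 this suffices. ∎

The doubly exponential bound cannot be lowered, even for orthogonal systems and innermost rewriting.

**Example 10.** Let $\mathcal Q$ be the linear orthogonal ATRS
$$\begin{aligned}
\mathsf q\ i\ (\mathsf s\,u)\ v\ w\ k&\to\mathsf q\ i\ u\ (\mathsf s\,v)\ (\mathsf s\,w)\ k &\qquad \mathsf q\ \mathsf 0\ \mathsf 0\ v\ w\ k&\to k\ w\\
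\mathsf q\ (\mathsf s\,i)\ \mathsf 0\ v\ w\ k&\to\mathsf q\ i\ (\mathsf s\,v)\ \mathsf 0\ w\ k & \mathsf{rot}\ f\ u\ v\ w\ k\ i&\to f\ i\ u\ v\ w\ k
\end{aligned}$$
The types are $\mathsf 0:\iota$, $\mathsf s:\iota\to\iota$, $\mathsf q:\iota\to\iota\to\iota\to\iota\to(\iota\to o)\to o$ and $\mathsf{rot}:\beta\to\beta$. Here $\beta=b\to b\to b\to b\to b\to b$ for a third sort $b$.

We first show $\mathrm{tdc}_{\mathcal Q}(n)\in O(n^2)$. A well-typed term of type $\iota$ is a tower of symbols $\mathsf s$ on top of $\mathsf 0$ or of a term with a variable head. Steps inside the term do not change the height of this tower. No rule creates or copies an occurrence of $\mathsf q$ or $\mathsf{rot}$, and each $\mathsf{rot}$ is contracted at most once. An occurrence of $\mathsf q$ never gains arguments, since no rule is collapsing and no term with head $\mathsf q$ has type $\iota\to o$ or $\beta$.

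For an occurrence of $\mathsf q$ with five arguments, let $N$ be the total height of the first three. The two rules on the left preserve $N$. The lower one applies at most $N$ times, and the upper one at most $N$ times in a row. So the occurrence makes at most $(N+1)^2$ steps. The numbers $N+1$ add up to at most $n$, which proves the bound.

Now drop the types. Let $\underline m$ be the numeral for $m$, and put $K_0=\mathsf 0$ and $K_{j+1}=\mathsf{rot}\ \mathsf q\ \mathsf 0\ \mathsf 0\ \mathsf 0\ K_j$. There is an innermost sequence
$$K_{j+1}\ \underline m\ \to\ \mathsf q\ \underline m\ \mathsf 0\ \mathsf 0\ \mathsf 0\ K_j\ \to^*\ K_j\ \underline{m(m+1)/2}$$
of length at least $m(m+1)/2$. Each such sequence at least squares $m/2$. Hence for $j\ge1$ the term $K_j\ \underline4$, of size $O(j)$, admits at least $2^{2^j}$ innermost steps. With Theorem 8, both $\mathrm{idc}_{\mathcal Q}(n)$ and $\mathrm{dc}_{\mathcal Q}(n)$ are in $2^{2^{\Theta(n)}}$.

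## 4 Derivational Complexity of Curried Systems

We now turn to ATRSs of the form $\mathcal R^c$. Their rules contain no head variables, and we no longer exclude duplication.

### 4.1 Full Rewriting

We start with the counterexamples. In a curried system, a choice between two function symbols can share its argument. In a first-order term the argument has to be written twice. The first example turns this difference in size into a difference in derivation height.

**Example 11.** Let $\mathcal E_1$ be the non-duplicating TRS
$$\begin{aligned}
\mathsf{or}(x,y)&\to x &\qquad \mathsf h(x,x,\mathsf s(u),v)&\to\mathsf h(x,x,u,\mathsf s(\mathsf s(v))) &&\text{(test)}\\
\mathsf{or}(x,y)&\to y & \mathsf h(\mathsf a(x),\mathsf b(y),\mathsf 0,v)&\to\mathsf h(x,y,\mathsf s(v),\mathsf 0) &&\text{(round)}
\end{aligned}$$
We show that $\mathrm{dc}_{\mathcal E_1}(n)\in O(n^2)$ and $\mathrm{dc}_{\mathcal E_1^c}(n)\in2^{\Omega(n)}$.

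*The lower bound.* Let $w_0=\mathsf 0$ and $w_{j+1}=\mathsf{or}\ \mathsf a\ \mathsf b\ w_j$. The term $w_{j+1}$ rewrites to both $\mathsf a\,w_j$ and $\mathsf b\,w_j$. Hence
$$\mathsf h\ w_{j+1}\ w_{j+1}\ \underline m\ \mathsf 0\ \to^{m+2}\ \mathsf h\ (\mathsf a\,w_j)\ (\mathsf b\,w_j)\ \mathsf 0\ \underline{2m}\ \to\ \mathsf h\ w_j\ w_j\ \underline{2m+1}\ \mathsf 0.$$
So $\mathsf h\ w_j\ w_j\ \underline1\ \mathsf 0$ has size $O(j)$ and derivation height at least $2^j$.

*The upper bound.* For a first-order term $t$ we define a set $L(t)$ of words and a number $\mathrm{val}(t)$ by
$$\begin{aligned}
L(e(t))&=\{e\}\cup e\,L(t)\ \text{ for }e\in\{\mathsf a,\mathsf b\}, &\quad L(\mathsf{or}(s,t))&=L(s)\cup L(t),\\
\mathrm{val}(\mathsf s(t))&=1+\mathrm{val}(t), & \mathrm{val}(\mathsf{or}(s,t))&=\max\{\mathrm{val}(s),\mathrm{val}(t)\}.
\end{aligned}$$
In all other cases $L(t)=\varnothing$ and $\mathrm{val}(t)=0$, respectively. Rewriting increases neither $L$ nor $\mathrm{val}$. Let $\mathrm{dp}(t)$ be the largest $k$ such that $L(t)$ contains all non-empty words over $\{\mathsf a,\mathsf b\}$ of length at most $k$. Then $2^{\mathrm{dp}(t)}\le|L(t)|+1$.

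A sequence from a term of size $n$ has at most $n$ $\mathsf{or}$-steps. We trace each occurrence of $\mathsf h$ through the sequence, leaving the two copies of $x$ in place during a test. No occurrence is created or copied. Fix one occurrence. Let $N$ count the positions of the start term for which it is the nearest $\mathsf h$ at or above them. These numbers $N$ add up to at most $n$.

Suppose the occurrence performs $p$ rounds. After a round its third argument has root $\mathsf s$. So for $1\le i<p$ we can choose a test between rounds $i$ and $i+1$. At this test the first two arguments are the same term $t_i$. For $i<p-1$ there are terms $t',t''$ with
$$t_i\to^*\mathsf a(t'),\qquad t_i\to^*\mathsf b(t''),\qquad t'\to^*t_{i+1},\qquad t''\to^*t_{i+1}.$$
Therefore $\mathrm{dp}(t_i)>\mathrm{dp}(t_{i+1})$. The first argument $t_0$ in the start term thus satisfies $\mathrm{dp}(t_0)\ge p-2$. Since $|L(t_0)|<N$, we obtain
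$$2^p\le4N.\tag{4}$$

Let $u$ and $v$ be the current third and fourth arguments. The number $2\,\mathrm{val}(u)+\mathrm{val}(v)+2$ is initially at most $2N$. A round doubles it, and no other step increases it. Each test lowers $\mathrm{val}(u)$, so at most $2^iN$ tests take place after exactly $i$ rounds. By (4) the occurrence makes $O(N^2)$ steps. Summing over all occurrences gives the quadratic bound.

Even linear complexity does not guarantee a polynomial bound after currying.

**Example 12.** Let $\mathcal E_2$ consist of the two $\mathsf{or}$-rules and
$$\begin{aligned}
\mathsf h(x,x,\mathsf s(\mathsf s(u)),v,w)&\to\mathsf h(x,x,u,\mathsf s(v),\mathsf s(\mathsf s(w)))&&\text{(test)}\\
\mathsf h(\mathsf a(x),\mathsf b(y),\mathsf 0,\mathsf s(\mathsf s(v)),w)&\to\mathsf h(x,y,\mathsf s(\mathsf s(v)),\mathsf 0,w)&&\text{(round)}\\
\mathsf h(x,y,\mathsf 0,\mathsf s(\mathsf 0),w)&\to\mathsf h(x,y,\mathsf s(\mathsf s(w)),\mathsf 0,\mathsf 0)&&\text{(restart)}
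\end{aligned}$$
Fix an occurrence of $\mathsf h$, define $N$ and $p$ as before, and call its last three arguments $u,v,w$. The proof of (4) applies unchanged.

Restarts divide the steps of the occurrence into phases. A test lowers $\mathrm{val}(u)+\mathrm{val}(v)$ by one and raises $\mathrm{val}(w)$ by two. A round changes neither number. So the first phase has at most $N$ tests and the second at most $2N$.

From the second phase on, $v$ and $w$ are numerals. Suppose such a phase has $e$ rounds and ends in a restart. Its rounds then separate groups of exactly $2^e,2^{e-1},\dots,1$ tests, and the next phase starts with $u=\mathsf s^{2^{e+2}}(\mathsf 0)$. That next phase has at most $2^{e+2}$ tests, and it has $e+1$ rounds if it also ends in a restart. Hence the phases from the third on contain at most $\sum_{e\le p}2^{e+2}\le32N$ tests. Any two rounds or restarts are separated by a test, so $\mathrm{dc}_{\mathcal E_2}(n)\in O(n)$.

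In $\mathcal E_2^c$, take $w_j$ from Example 11 with $j=k(k+1)/2$. The term $\mathsf h\ w_j\ w_j\ \underline2\ \mathsf 0\ \mathsf 0$ can run through phases with $0,1,\dots,k$ rounds, which takes at least $2^k$ steps. Thus $\mathrm{dc}_{\mathcal E_2^c}(n)\in2^{\Omega(\sqrt n)}$.

The loss of an exponential is not confined to slowly growing functions.

**Example 13.** Let $\mathcal S$ be a terminating non-collapsing TRS over fresh unary symbols, called letters. Let $\mathcal E_{\mathcal S}$ consist of $\mathcal E_1$, $\mathcal S$ and the rules
$$\mathsf h(x,y,u,v)\to\mathsf g(u,\mathsf 0),\qquad\mathsf g(\mathsf s(u),z)\to\mathsf g(u,e(z))\quad\text{for every letter }e.$$
We claim that, for some constant $c$ and all $n\ge1$,
$$\mathrm{dc}_{\mathcal E_{\mathcal S}}(n)\le\mathrm{dc}_{\mathcal S}(cn^2)+cn^2\qquad\text{and}\qquad\mathrm{dc}_{\mathcal E_{\mathcal S}^c}(cn)\ge\mathrm{dc}_{\mathcal S}(2^n).$$
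For the second inequality, compute a numeral of value at least $2^n$ as in Example 11. The new rules then produce any word of length at most $2^n$.

For the first inequality, the analysis of $\mathsf h$ in Example 11 remains valid. It bounds the value of the third argument by $4N^2$, which also bounds the subsequent $\mathsf g$-steps. Each $\mathsf g$ of the start term makes at most $n$ steps. So there are $O(n^2)$ steps outside $\mathcal S$, and $O(n^2)$ letters are initially present or produced by $\mathsf g$.

These steps may create, extend, join or erase maximal chains of letters, but they never split or copy them. Associate with each chain the word it would be if no $\mathcal S$-steps had been performed on it or on its parts. Concatenate these words for all erased and all final chains. The result has length $O(n^2)$, and all $\mathcal S$-steps of the sequence can be replayed on it.

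We come to the upper bounds. Without collapsing rules an alien never becomes full, and the cost is small.

**Lemma 14.** *If $\mathcal R$ is terminating and non-collapsing then $\mathrm{dc}_{\mathcal R^c}(n)\le n\cdot\mathrm{dc}_{\mathcal R}(n)$.*

*Proof.* Fix a variable $z$. We define $\mathcal F$-terms $P_\pi(t)$ for $\pi\in\{1,2\}^*$, and a set $A(t)\subseteq\{1,2\}^*$.

- If $t=f\,t_1\cdots t_m$ is full, then $P_\pi(t)=f(P_\pi(t_1),\dots,P_\pi(t_m))$ and $A(t)=\{\epsilon\}\cup\bigcup_iA(t_i)$.
- If $t=t_1\circ t_2$ is an alien, then $P_\epsilon(t)=z$, $P_{i\pi}(t)=P_\pi(t_i)$ and $A(t)=\{\epsilon\}\cup1A(t_1)\cup2A(t_2)$.
- For the remaining aliens, $P_\pi(t)=z$ and $A(t)=\{\epsilon\}$.

Both $|P_\pi(t)|$ and $|A(t)|$ are at most $|t|$.

Let $t\to t'$. The contractum is full, so $t$ is full if and only if $t'$ is. Induction on $t$ now shows that $A(t')\subseteq A(t)$, that $P_\pi(t)\to^*P_\pi(t')$ for all $\pi$, and that this sequence is non-empty for some $\pi\in A(t)$. For a root step we use that $P_\pi(u^c\sigma)=u\tau$ for all $\mathcal F$-terms $u$, where $x\tau=P_\pi(x\sigma)$. The other cases follow directly from the induction hypothesis. Hence $\mathrm{dh}(t)\le\sum_{\pi\in A(t)}\mathrm{dh}(P_\pi(t))$. ∎

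In the presence of collapsing rules, surplus arguments may end up at any argument of a function symbol. We therefore hand them to all arguments in advance. This simulation loses some steps inside aliens, which we count with the help of markers.

Let $\mathcal R$ be terminating, so that $\mathcal R^c$ is terminating by Theorem 1. Put $\omega(t)=\mathrm{dh}(t_1)+\mathrm{dh}(t_2)$ if $t=t_1\circ t_2$ is an alien, and $\omega(t)=0$ for all other terms. For a step $t\to t'$ below the root we have:

$(*)$ If $t$ is full then so is $t'$. If $t$ is an alien then $\omega(t')<\omega(t)$.

If $\mathcal R$ has a collapsing rule $\ell_0\to x_0$, fix one, and let $D(u)$ be $\ell_0$ with every variable replaced by $u$. Then $D(u)\to_{\mathcal R}u$. Fix a *threshold* $\lambda\in\{1,2,\dots,\infty\}$, with $\lambda=\infty$ if $\mathcal R$ is non-collapsing. Let $D_t(u)=D(u)$ if $\omega(t)\ge\lambda$, and $D_t(u)=u$ otherwise.

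For a term $t$ and a possibly empty list $\vec s$ of terms we define
$$\langle t\mid\vec s\,\rangle=D_t(\Psi(t\,\vec s\,)),\qquad\Psi(f\,t_1\cdots t_m\,\vec s\,)=f(\langle t_1\mid\vec s\,\rangle,\dots,\langle t_m\mid\vec s\,\rangle),$$
where $m$ is the arity of $f$. If $t$ is partial or has a variable head, then $\Psi(t)=z$. We write $\langle t\rangle$ when the list is empty.

The size of $t\,\vec s$ decreases along the recursion. So there is a constant $c\ge2$, independent of $\lambda$, with $|\langle t\rangle|\le c^{|t|}$. Full terms carry no marker, so induction on the $\mathcal F$-term $u$ gives
$$\langle u^c\sigma\mid\vec s\,\rangle=u\tau,\qquad\text{where }x\tau=\langle x\sigma\mid\vec s\,\rangle.\tag{5}$$

**Lemma 15.** *Suppose one $\mathcal R^c$-step, in $t$ or in a member of $\vec s$, turns $(t,\vec s\,)$ into $(t',\vec s\,')$. Then $\langle t\mid\vec s\,\rangle\to_{\mathcal R}^*\langle t'\mid\vec s\,'\rangle$. This sequence can be chosen non-empty if the step is at the root of $t$, or if it is in $t$ and $\omega(t)=\lambda$.*

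*Proof.* We use induction on $|t\,\vec s\,|$. A step at the root of $t$ is mapped to a root step by (5).

For every other step, $(*)$ gives $\omega(t')\le\omega(t)$, and hence $D_t(u)\to^*D_{t'}(u)$ for all $u$. If the step is in $t$ and $\omega(t)=\lambda$, then $\omega(t')<\lambda$ and this sequence is non-empty. So it suffices to show $\Psi(t\,\vec s\,)\to^*\Psi(t'\,\vec s\,')$. There are two cases.

- Let $t=\ell^c\sigma\ \vec p$ and $t'=r^c\sigma\ \vec p$ with $\vec p$ non-empty. By (5),
$$\Psi(t\,\vec s\,)=\langle\ell^c\sigma\mid\vec p\,\vec s\,\rangle\to\langle r^c\sigma\mid\vec p\,\vec s\,\rangle=D_{r^c\sigma}(\Psi(t'\,\vec s\,))\to^*\Psi(t'\,\vec s\,).$$
- Otherwise the step is inside an argument of $t\,\vec s$, so the head and the number of arguments do not change. Either both values of $\Psi$ are $z$, or they have the same root symbol. In the latter case each of its arguments is unchanged or covered by the induction hypothesis. ∎

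**Theorem 16.** *For every terminating TRS $\mathcal R$ there is a constant $c$ such that, for all $n\ge1$,*

1. *$\mathrm{dc}_{\mathcal R^c}(n)\le n\cdot\mathrm{dc}_{\mathcal R}(c^n)$ if $\mathcal R$ is non-duplicating, and*
2. *$\mathrm{dc}_{\mathcal R^c}(n)\le(2\cdot\mathrm{dc}_{\mathcal R}(c^n))^n$ in general.*

*Proof.* (1) Take $\lambda=\infty$. We define $\mu(t)=\mathrm{dh}(\langle t\rangle)+\nu(t)$, where
$$\nu(t)=\begin{cases}\nu(t_1)+\dots+\nu(t_m)&\text{if }t=f\,t_1\cdots t_m\text{ is full,}\\ \mu(t_1)+\mu(t_2)&\text{if }t=t_1\circ t_2\text{ is an alien,}\\ 0&\text{otherwise.}\end{cases}$$
Partial terms satisfy $\nu(f\,t_1\cdots t_i)\ge\nu(t_1)+\dots+\nu(t_i)$. Hence $\nu(t_1\circ t_2)\le\mu(t_1)+\mu(t_2)$ holds for every application, full or not.

Let $t\to t'$. We show by induction on $t$ that either $\nu(t)>\nu(t')$, or $\nu(t)=\nu(t')$ and $\langle t\rangle\to^+\langle t'\rangle$. With Lemma 15 this implies $\mu(t)>\mu(t')$.

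- For a root step we have $\langle t\rangle\to^+\langle t'\rangle$. Moreover, $\nu(u^c\sigma)$ is the sum of $\nu(x\sigma)$ over the variable occurrences in $u$. So $\nu$ does not increase, as the rule is non-duplicating.
- If $t$ is full and the step is in an argument, apply the induction hypothesis to that argument.
- If $t=t_1\circ t_2$ is an alien, then $t'=t_1'\circ t_2'$. The induction hypothesis gives $\nu(t)=\mu(t_1)+\mu(t_2)>\mu(t_1')+\mu(t_2')\ge\nu(t')$.

Thus $\mathrm{dh}(t)\le\mu(t)$. The number $\mu(t)$ is a sum of values $\mathrm{dh}(\langle s\rangle)$ over distinct subterm occurrences $s$ of $t$, so it is at most $|t|\cdot\mathrm{dc}_{\mathcal R}(c^{|t|})$.

(2) If $\mathcal R$ is non-collapsing, the claim follows from Lemma 14. Otherwise we may assume $c\ge|\ell_0|$, so that $\mathrm{dc}_{\mathcal R}(c^n)\ge1$. Let $|t|\le n$ and $H=\max\{1,\,2\,\mathrm{dc}_{\mathcal R^c}(n-1)\}$.

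We claim that in every reduct of $t$, each subterm that is not in function position has $\omega$-value at most $H$. This is true for $t$. Consider such a subterm after a step $\ell^c\sigma\to r^c\sigma$ in some context. If it is parallel to the contractum, it is unchanged. If it is strictly above the contractum, use $(*)$. Otherwise it is full or lies in a copy of some $x\sigma$. In the last case it already occurred in argument position in $\ell^c\sigma$. This proves the claim.

Now consider any step $s\to s'$ of a sequence from $t$. Write $s=u^c\theta$ with $u$ linear and all $x\theta$ aliens. If the redex is $v^c\theta$ for a non-variable subterm $v$ of $u$, then (5) and Lemma 15 give $\langle s\rangle\to^+\langle s'\rangle$ for every threshold. Otherwise the step is inside some $x\theta$, and the same holds for the threshold $\omega(x\theta)\in\{1,\dots,H\}$. For all other thresholds we have $\langle s\rangle\to^*\langle s'\rangle$.

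So each step lowers the sum of $\mathrm{dh}(\langle s\rangle)$ over the thresholds $1,\dots,H$. We obtain
$$\mathrm{dc}_{\mathcal R^c}(n)\le\max\{1,\,2\,\mathrm{dc}_{\mathcal R^c}(n-1)\}\cdot\mathrm{dc}_{\mathcal R}(c^n),$$
and the bound follows by induction on $n$. ∎

For polynomial $\mathrm{dc}_{\mathcal R}$ the two bounds are $2^{O(n)}$ and $2^{O(n^2)}$. In particular $\mathrm{dc}_{\mathcal E_1^c}(n)\in2^{\Theta(n)}$.

The test rule of $\mathcal E_1$ repeats a variable on both sides. We show next that every counterexample needs repeated variables in a left-hand side and in a right-hand side. The idea is to take an applicative term apart and to reassemble its symbols into first-order terms, using each symbol once.

A *kit* is a finite multiset of $\mathcal F$-terms and of loose symbols from $\mathcal F$. We write $G\leadsto G'$ if $G'$ is obtained from $G$ by zero or more *assembly operations*. Such an operation either adds the variable $z$, or replaces a loose $m$-ary symbol $f$ and terms $u_1,\dots,u_m$ by $f(u_1,\dots,u_m)$. We write $G\Rightarrow^jG'$ if $G'$ is obtained by $j$ rewrite steps on the terms of $G$, followed by the deletion of zero or more elements.

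The *readings* of an applicative term $t$ are pairs $(u,G)$ of an $\mathcal F$-term and a kit. They are defined inductively.

- Let $t=f\,t_1\cdots t_m$ be full. Its readings are the pairs $(f(u_1,\dots,u_m),G_1\uplus\dots\uplus G_m)$, where $(u_i,G_i)$ is a reading of $t_i$.
- Let $t$ be an alien. Its readings are the pairs $(u,G)$ with $B\leadsto\{u\}\uplus G$. Here $B=\varnothing$ if $t$ is a variable, and $B=\{f\}$ if $t$ is the constant $f$. If $t=t_1\circ t_2$ then $B=\{u_1,u_2\}\uplus G_1\uplus G_2$ for some readings $(u_i,G_i)$ of $t_i$.

Every term has a reading. The function symbols in a reading of $t$ are exactly the constants of $t$, with the same multiplicities.

**Lemma 17.** *Let $\mathcal R$ be right-linear and $t\to_{\mathcal R^c}t'$. For every reading $(u',G')$ of $t'$ there is a reading $(u,G)$ of $t$ such that $u\to^iu'$ and $G\Rightarrow^jG'$ with $i+j\ge1$.*

*Proof.* We use induction on $t$ and distinguish three cases.

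Suppose $t=\ell^c\sigma$ and $t'=r^c\sigma$. Since $r$ is linear, $(u',G')=(r\tau,\biguplus_xG_x)$, where $x$ ranges over the variables of $r$ and $(x\tau,G_x)$ is a reading of $x\sigma$. Choose arbitrary readings for the other variables of $\ell$. Using $(x\tau,G_x)$ at every occurrence of $x$ in $\ell$ gives a reading $(\ell\tau,G)$ of $t$ with $G\supseteq G'$.

If $t$ is full and the step is in an argument, apply the induction hypothesis to that argument.

Finally, let $t=t_1\circ t_2$ be an alien, so that $t'=t_1'\circ t_2'$. We claim that there are readings of $t_1'$ and $t_2'$ whose union $B'$ satisfies $B'\leadsto\{u'\}\uplus G''$ for some $G''\supseteq G'$. If $t'$ is an alien, this holds by definition. Otherwise $t'=f\,p_1\cdots p_m$ is full, and $(u',G')$ is composed of readings $(v_k,H_k)$ of the $p_k$. Then the partial term $t_1'$ has the reading
$$(z,\ \{f,v_1,\dots,v_{m-1}\}\uplus H_1\uplus\dots\uplus H_{m-1}).$$
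Together with $(v_m,H_m)$, one assembly operation gives the claim with $G''=G'\uplus\{z\}$.

By the induction hypothesis there are readings of $t_1$ and $t_2$ whose union $B$ satisfies $B\Rightarrow^kB'$ with $k\ge1$. Each element of $B'$ descends from its own element of $B$. Perform on these ancestors the assembly operations that lead from $B'$ to $\{u'\}\uplus G''$. The result is a reading $(u,G)$ of $t$ in which the same $k$ rewrite steps, followed by deletions, lead to $(u',G')$. ∎

**Theorem 18.** *If $\mathcal R$ is terminating and right-linear then $\mathrm{dc}_{\mathcal R^c}(n)\le\widehat{\mathrm{dc}}_{\mathcal R}(\kappa n)$.*

*Proof.* Take a sequence of length $N$ from a term $t$ with $|t|\le n$. Choose a reading of its last term and apply Lemma 17 backwards along the sequence. This yields a reading of $t$ whose terms have derivation heights adding up to at least $N$. Its non-variable terms contain at most $n$ function symbols in total, so their sizes add up to at most $\kappa n$. ∎

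**Corollary 19.** *Let $\mathcal R$ be terminating and left-linear or right-linear, and let $k\ge1$. Then $\mathrm{dc}_{\mathcal R}(n)\in O(n^k)$ if and only if $\mathrm{dc}_{\mathcal R^c}(n)\in O(n^k)$.*

*Proof.* In view of (1) and Theorem 18, it suffices to show that a left-linear TRS of polynomial complexity is right-linear. Suppose $x$ occurs once in $\ell$ and at least twice in $r$ for a rule $\ell\to r$. The terms $t_0=\ell$ and $t_{j+1}=\ell\{x\mapsto t_j\}$ satisfy $|t_j|\in O(j)$ and $\mathrm{dh}(t_j)\ge2^j$, a contradiction. ∎

### 4.2 Innermost Rewriting

Example 11 compares two terms before the choices in them are resolved. Innermost rewriting rules this out, and no condition on the rules is needed.

**Theorem 20.** *If $\mathcal R$ is innermost terminating then so is $\mathcal R^c$, and $\mathrm{idc}_{\mathcal R^c}(n)\le\widehat{\mathrm{idc}}_{\mathcal R}(\kappa n)$. Hence, for $k\ge1$, we have $\mathrm{idc}_{\mathcal R}(n)\in O(n^k)$ if and only if $\mathrm{idc}_{\mathcal R^c}(n)\in O(n^k)$.*

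*Proof.* Suppose there is an infinite innermost $\mathcal R^c$-sequence, and take one with a start term of minimal size. It contains a root step. At that point the term is full and its proper subterms are normal forms. Lemma 2 then yields an infinite innermost $\mathcal R$-sequence. So $\mathcal R^c$ is innermost terminating.

An *evaluation* is an innermost sequence that ends in a normal form. Steps at parallel positions commute, and a step at a position requires normal forms below it. So an evaluation of $t$ contains an evaluation of each subterm occurrence $s$, whose result we denote by $s{\downarrow}$. If $s$ is replaced by another term that evaluates to $s{\downarrow}$, the remaining steps are unaffected.

Let $\|t\|$ count the occurrences of constants in $t$, and let $g(m)=\widehat{\mathrm{idc}}_{\mathcal R}(\kappa m)$. We show by induction on $|t|$ that every evaluation of $t$ has length at most $g(\|t\|)$. Fix an evaluation, and call a subterm occurrence $s$ *critical* if $s$ is not partial but $s{\downarrow}$ is.

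Consider an alien $w=w_1\circ w_2$ without critical proper subterms. If $w_1$ is partial, then so are $w$ and $w_1{\downarrow}\circ w_2{\downarrow}$. If $w_1$ is not partial then neither is $w_1{\downarrow}$, so $w_1{\downarrow}\circ w_2{\downarrow}$ is neither partial nor full. In both cases $w_1{\downarrow}\circ w_2{\downarrow}$ is an alien in normal form, and $w$ is not critical. Aliens that are variables or constants are normal forms already.

If $t$ is an alien without critical subterms, the bound therefore follows from the induction hypothesis. Otherwise let $s$ be a minimal critical subterm, or $s=t$ if there is none. By the previous paragraph $s$ is full. Write $s=u^c\theta$, where $u$ is linear and $\theta$ maps its variables to the aliens $w_1,\dots,w_p$. All $w_j{\downarrow}$ are aliens.

Identify two variables of $u$ whenever the corresponding $w_j{\downarrow}$ coincide. By Lemma 2, the steps in the evaluation of $s$ that follow the evaluations of the $w_j$ correspond to an innermost $\mathcal R$-sequence from the resulting term. So there are at most $\mathrm{idc}_{\mathcal R}(|u|)\le g(\|u^c\|)$ of them.

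If $s$ is not critical then $s=t$, and the induction hypothesis for the $w_j$ completes the proof.

If $s$ is critical then $s{\downarrow}$ is partial, so the $\mathcal R$-sequence ends in a variable. Hence $s{\downarrow}=w_j{\downarrow}$ for some $j$. Let $t'$ be $t$ with $s$ replaced by $w_j$. The evaluation of $t$ splits into an evaluation of $t'$, evaluations of the $w_i$ with $i\ne j$, and the steps just counted. By the induction hypothesis its length is at most
$$g(\|t'\|)+\sum_{i\ne j}g(\|w_i\|)+g(\|u^c\|)\le g(\|t\|).$$

The final equivalence in the theorem follows with (1). ∎

## 5 Conclusion

We have compared applicative systems with the typed and first-order systems that they model. For non-duplicating systems of polynomial complexity, forgetting arities costs one exponential in the worst case. Forgetting simple types in a non-duplicating, left head variable free system keeps termination, and in the worst case turns a polynomial bound into a doubly exponential one.

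The closest earlier results on currying are qualitative. Preservation of termination is due to Kennaway et al. [10], with a shorter proof by Middeldorp, Ohsaki and Zantema [11]. Preservation of confluence is due to Kahrs [9]. Theorem 16 is a quantitative form of the first of these results. The decomposition into full parts and aliens belongs to this line of work, and the $\mathsf{or}$-rules are familiar from Toyama's counterexample to modularity of termination [12]. We know of no earlier bounds on $\mathrm{dc}_{\mathcal R^c}$ in terms of $\mathrm{dc}_{\mathcal R}$.

Transformation $\mathcal A$ of [5] maps $\mathcal R^c$ to $\mathcal R$. By Example 11 it is unsound for proving polynomial upper bounds. For the same reason, the auxiliary rules in the uncurrying transformation of [6, 13] cannot be dropped in general, even when the input is a curried first-order system. Corollary 19 and Theorem 20 identify cases in which $\mathcal A$ is sound. Avanzini, Dal Lago and Moser [2] also omit the auxiliary rules, but they analyse runtime complexity, where the start terms are restricted.

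Theorem 8 is the applicative counterpart of Zantema's type introduction theorem for non-duplicating many-sorted systems [14]. Avanzini and Felgenhauer [3] studied many-sorted type introduction for runtime complexity. Appel, van Oostrom and Simonsen [1] proved modularity of termination for simply typed applicative systems under linearity constraints. Charging the boundaries between layers with the sizes of their types is in the spirit of their approach. Their results concern well-typed terms, whereas Theorem 8 and Corollary 9 concern all terms.

Three questions on currying remain open. For duplicating systems of polynomial complexity, our upper bound is $2^{O(n^2)}$, and we do not know whether $2^{O(n)}$ holds. For non-duplicating systems of linear complexity, the worst case lies between $2^{\Omega(\sqrt n)}$ and $2^{O(n)}$. Finally, Examples 11 to 13 are not confluent, and we do not know whether currying preserves polynomial complexity of confluent systems.
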